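# Score-based Sequential Langevin Sampling Can Amplify Errors Doubly Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based sequential Langevin sampling (SSLS), proposed by Ding et al., approximates a filter by learning the score of each forecast and running Langevin Monte Carlo. Its analysis leads to a Hölder recursion $\varepsilon_k\lesssim\varepsilon_{k-1}^{\gamma}$, which turns a score error $\Delta$ into a bound of the form $\Delta^{c\gamma^k}$ after $k$ cycles. We show that this doubly exponential loss is real. Under the assumptions of Ding et al., including their $\chi^2$ warm start, the best exponent for unannealed SSLS is $1/2$. We prove the recursion with this exponent, up to logarithms, and rule out every larger one.

For every fixed schedule of likelihood annealing, the loss also occurs in a stable two-dimensional linear Gaussian model with large signal-to-noise ratio $S$, when the chains start from the forecast. Let $\tau$ be the Langevin time per cycle. Suppose that the step size is at most inverse polylogarithmic in $\tau/\Delta$ and that each annealing stage lasts at least $C\log(S\log(\tau/\Delta))$. Then one suitably placed score error, followed by exact scores, causes a total variation error of at least $\frac18\tau^{-C/S^2}$ within $O(\log\log(1/\Delta))$ cycles, with probability at least $1/3$ over the data. One misplaced particle has a similar effect on an arbitrarily large ensemble.

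## 1. Introduction

An approximate filter builds each forecast from its own previous output, so its errors are fed back into it. The usual way to control this feedback is filter stability. If the exact filter forgets its initial condition and each update is uniformly accurate, errors do not accumulate [3, 9].

Ding et al. [4] introduced SSLS, which learns the score of the forecast and carries out the Bayesian update by Langevin Monte Carlo. For log-Sobolev posteriors, they bound the total variation error $\varepsilon_k$ by a multiple of $\varepsilon_{k-1}^\gamma$ plus local errors, with a stated exponent $\gamma\in(3/4,1)$. Iterating, they obtain a time-uniform bound, which they interpret as asymptotic stability.

This analysis leaves two questions. First, to guarantee a small error after $k$ cycles, it needs a score error that is doubly exponentially small in $k$. Bayes' rule is locally Lipschitz in total variation, so one might suspect the fractional power to be an artifact. Second, the time-uniform bound does not decrease with the score error or the step size. One might expect a much better bound, at least when the exact filter is a stable Kalman filter.

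We show that both expectations fail. There are three results.

(i) For unannealed SSLS under the assumptions of [4], with a warm start in $L^p$, $1<p\le2$, the optimal exponent is $1-1/p$ (Theorems 3.1 and 3.3). The lower bound uses one-dimensional models that depend on the tuning but satisfy the assumptions with uniform constants. For the $\chi^2$ warm start of [4] the exponent is $1/2$, so the exponent stated there cannot hold.

(ii) Started from the forecast, SSLS suffers the same type of loss in a planar linear Gaussian model, with or without a fixed schedule of likelihood annealing (Theorem 4.1). Only the first score is inexact. For small steps and runs that are not too short, the error can reach $1/10$ unless the Langevin time is exponential in the squared signal-to-noise ratio. Reducing the score error only postpones this (Corollary 4.2).

(iii) In the same model and under similar tuning conditions, consider $N$ particles driven by the exact score of their own forecast. Displacing one particle by $O(\sqrt{\log N})$ can displace a fraction of the ensemble that does not depend on $N$, within $O(\log\log N)$ cycles (Theorem 4.3).

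### 1.1. Notations

We identify a law with its density when it has one. The Euclidean norm is $|\cdot|$, the standard Gaussian density on $\mathbb R$ is $\varphi$, and $\bar\Phi(x)=\int_x^\infty\varphi$. We use the elementary bounds $\frac14e^{-x^2}\le\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$. The symbols $\Gamma,\Gamma_\ell$ denote independent standard Gaussian vectors. Within proofs, an unnumbered $C$ may change from line to line.

### 1.2. Organization

Section 2 recalls the algorithm and its assumptions. Section 3 determines the optimal exponent, and Section 4 treats the linear Gaussian model. Section 5 discusses earlier work, and Section 6 concludes. All proofs are in the appendices.

## 2. Score-based Sequential Langevin Sampling

### 2.1. Problem formulation

The latent state is a Markov chain in $\mathbb R^d$ with initial law $q_1$ and transition densities $\rho_k(x|x')$. Let $g_k(x)$ be the likelihood of the $k$-th observation $y_k$. The exact posteriors and forecasts are
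$$\pi_k\propto g_kq_k,\qquad q_{k+1}=\int\rho_k(\cdot|x')\,\pi_k(\mathrm dx').$$

SSLS sets $\hat q_1=q_1$ and $\hat q_{k+1}=\int\rho_k(\cdot|x')\,\hat\pi_k(\mathrm dx')$. In cycle $k$ it receives an estimate $\hat s_k$ of $\nabla\log\hat q_k$. We call the score *exact* if the two coincide.

Fix inverse temperatures $0<\beta_1<\dots<\beta_M=1$. The update draws $X_0$ from an initial law $\pi_k^0$, which is $\hat q_k$ unless stated otherwise. For $m=1,\dots,M$ it then performs $K$ steps
$$X_{\ell+1}=X_\ell+h\big(\beta_m\nabla\log g_k+\hat s_k\big)(X_\ell)+\sqrt{2h}\,\Gamma_\ell. \tag{2.1}$$
The law of the last iterate is $\hat\pi_k$. Each stage lasts $T=Kh$, so the Langevin time per cycle is $MT$. The case $M=1$ is the unannealed algorithm analyzed in [4]. We study
$$\varepsilon_k=\|\hat\pi_k-\pi_k\|_{\rm TV},\qquad\varepsilon_0=0.$$

### 2.2. Assumptions

The first four assumptions are those of [4]. Each is required for all $k$.

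**Assumption 1 (Lipschitz score).** The function $\nabla\log\pi_k$ is $\lambda$-Lipschitz.

**Assumption 2 (Log-Sobolev inequality).** The law $\pi_k$ is centered, and $\operatorname{Ent}_{\pi_k}(f^2)\le2C_{\rm LSI}\,\mathbb E_{\pi_k}|\nabla f|^2$ for smooth compactly supported $f$.

**Assumption 3 (Regularity).** Both $\rho_k$ and $\|\nabla_x\rho_k\|_\infty$ are at most $B$. The fields $\nabla\log q_k$, $\nabla\log\hat q_k$ and $\hat s_k$ have norm at most $B(1+|x|)$.

**Assumption 4 (Score error).** $\mathbb E_{\hat q_k}|\hat s_k-\nabla\log\hat q_k|^2\le\Delta^2$.

**Assumption 5 (Condition number and warm start).** We have $\pi_k\le\kappa q_k$ and $\|\pi_k^0/\pi_k\|_{L^p(\pi_k)}\le W$, where $p\in(1,2]$.

Here $\kappa$ is the condition number of [4], and $p=2$ is the $\chi^2$ warm start used there.

## 3. Sharp Error Bounds from a Warm Start

### 3.1. Upper bound

**Theorem 3.1 (Error of one cycle).** *Suppose Assumptions 1–5 hold and $M=1$. Put $\gamma=1-1/p$. For every $k\ge1$ and every $\varepsilon\in(0,1]$ with $\varepsilon\ge\varepsilon_{k-1}$,*
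$$\varepsilon_k\le We^{-2\gamma T/C_{\rm LSI}}+WT^\gamma\Big(d\lambda^2h+\kappa\Delta^2+C\kappa\,\varepsilon\log^{d/2+1}(e/\varepsilon)\Big)^{\gamma},$$
*where $C$ depends only on $d$, $B$ and $C_{\rm LSI}$.*

**Corollary 3.2 (Error of assimilation).** *Suppose in addition that $\Delta\le1/e$, $h\le\Delta^2$ and $C_{\rm LSI}\log(1/\Delta)\le T\le2C_{\rm LSI}\log(1/\Delta)$. Then*
$$\varepsilon_k\le C\,\Delta^{2\gamma^k}\log^{d/2+2}(1/\Delta)\qquad\text{for all }k\ge1,$$
*where $C$ depends only on $d,B,C_{\rm LSI},\lambda,\kappa$ and $W$.*

Appendix A proves both statements. For $p=2$, the first cycle has error $\Delta$ up to logarithms. The corresponding bound in [4] is $\Delta^{1/(4+32BC_{\rm LSI})}$.

### 3.2. Lower bound

**Theorem 3.3 (Optimality of the exponent).** *Fix $p\in(1,2]$ and $\gamma\in(1-1/p,1)$. There is $C=C(p,\gamma)$ with the following property. Let $n\ge1$, $\Delta\in(0,1)$, $h$ and $T=Kh$ satisfy*
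$$\gamma^n\log(1/\Delta)\ge C\log(2+T),\qquad h\le\frac1{C\log(1/\Delta)}.$$
*Then there are a one-dimensional model, data $y_1,\dots,y_n$ and a score $\hat s_1$ such that unannealed SSLS, started from $\hat q_k$ and using exact scores for $k\ge2$, has the following properties.*

*(i) Assumptions 1–5 hold with $\pi_k=\varphi$, $\lambda=C_{\rm LSI}=1$, $\kappa=W=2$ and $B=C$.*

*(ii) For $1\le k\le n$, we have $\varepsilon_k\ge\frac14\Delta^{2\gamma^k}$.*

*Moreover, each cycle of the exact Bayesian recursion at least halves the total variation distance from any law to the true posterior.*

The construction is in Appendix B.

**The accuracy horizon.** Take $p=2$, the tuning of Corollary 3.2, and any $\delta\in(0,1)$. For small $\Delta$, the error stays below $\exp(-\log^\delta(1/\Delta))$ during the first $(1-\delta)\log_2\log(1/\Delta)$ cycles. By Theorem 3.3 with the largest admissible $n$, it can exceed $\log^{-C(\delta)}(1/\Delta)$ within $(1+\delta)\log_2\log(1/\Delta)$ cycles.

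**The exponent stated in [4].** With the same tuning, iterating [4, Theorem 3.11] would give $\varepsilon_k\le\Delta^{c(3/4)^k}$ up to logarithms, with $c>0$ independent of $k$ and $\Delta$. This contradicts Theorem 3.3 with $\gamma=0.6$, a large fixed $k$, and $\Delta\to0$. The discrepancy comes from the choice of truncation radius in [4, Appendix F]. Balancing the two terms there gives the exponent $1/(1+128BC_{\rm LSI})$. Theorem 3.1 raises it to $1/2$.

## 4. Error Growth in a Linear Gaussian Model

The models of Theorem 3.3 are tailored to the algorithm. We now show that a very simple time-homogeneous model behaves in the same way.

### 4.1. The state-space model

For $x\in\mathbb R^2$ write $u=x_1$ and $\xi=x_2-x_1$. Given $a\in(0,1/4]$ and $S\ge1$, let
$$u_k=SV_k,\qquad\xi_k=a\xi_{k-1}+V_k',\qquad Y_k=u_k+V_k''. \tag{4.1}$$
The noises are independent standard Gaussians, and $\xi_0\sim\mathcal N(0,v)$ with $v=1/(1-a^2)$. The iteration (2.1) is run in the coordinates $x$. In the coordinates $(u,\xi)$,
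$$q_k=\mathcal N(0,S^2)\otimes\mathcal N(0,v),\qquad\pi_k=\mathcal N\Big(\frac{S^2y_k}{1+S^2},\frac{S^2}{1+S^2}\Big)\otimes\mathcal N(0,v).$$

The exact filter is very stable. From a wrong initial law, its $u$-marginal is correct after one cycle, and its $\xi$-marginal follows the autoregression. After that cycle its Wasserstein error in $\xi$ contracts by the factor $a$, and its total variation error never increases.

For zero data, Assumptions 1 and 2 and the bounds on $\rho_k$ and $q_k$ hold with absolute constants, and $\kappa=\sqrt{1+S^2}$. By Lemma E.1(a), the growth bound also holds with an absolute constant for the score $\hat s_1$ used below, and for $\nabla\log\hat q_k$ whenever $\varepsilon_{k-1}\le1/2$.

The forecast is only a weak warm start: $q_k/\pi_k\in L^p(\pi_k)$ exactly when $1-1/p<1/(1+S^2)$. In particular, $\chi^2(q_k\|\pi_k)=\infty$. The bound $\kappa-1$ given for this divergence in [4, Section 3.2] is valid for the reverse divergence.

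### 4.2. A single score error

**Theorem 4.1 (Amplification of one score error).** *There is a constant $C$, depending only on $\beta_1$, with the following property. For $\Delta\in(0,1)$ put $c_k=a^{k-1}\sqrt{800\log(1/\Delta)}$. Let $n\ge1$ and suppose that*
$$a\le\frac1C,\quad S\ge\frac Ca,\quad c_n\ge\frac C{a^2},\quad h\le c_1^{-6},\quad T\ge C\log(Sc_1),\quad MT\le e^{c_n^2/C}.$$
*Then there is a score $\hat s_1$, independent of the data, whose error in Assumption 4 is at most $\Delta$, such that SSLS with exact scores for $k\ge2$ satisfies*
$$\varepsilon_k\ge\max\Big\{\Delta^{2a^{2k}},\ \bar\Phi\Big(\frac{Cc_k+y_k}S\Big)-2e^{-c_k^2/C}\Big\},\qquad1\le k\le n,$$
*for all data with $|y_k|\le S\sqrt{c_k}$, $k\le n$. The same holds if each update starts from $q_k$ instead of $\hat q_k$.*

**Corollary 4.2 (Error floor).** *Take $a=1/C$, with $C$ from Theorem 4.1. There is $C'$, depending only on $\beta_1$, with the following property. Let $S\ge C'$, $\Delta\le e^{-3}$, $T\ge3$, and*
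$$h\le\big(C'\log(MT/\Delta)\big)^{-3},\qquad T\ge C'\log\big(S\log(MT/\Delta)\big).$$
*Then there are a score $\hat s_1$ with error at most $\Delta$ and a time $n\le C'\log\log(1/\Delta)$ such that SSLS with exact scores for $k\ge2$ satisfies*
$$\varepsilon_n\ge\tfrac18(MT)^{-C'/S^2}.$$
*This holds for zero data, and with probability at least $1/3$ for data drawn from (4.1).*

Both results are proved in Appendix D, using the analysis of one cycle in Appendix C.

**The mechanism.** Suppose the forecast has a tiny spurious mode at $\xi=c$. During the update, $x_1$ is pulled toward the observation and $x_2$ follows with a lag. Consequently $\xi$ makes an excursion proportional to the initial value of $u-y$. With probability roughly $e^{-Cc^2/S^2}$ the excursion passes $c$, and the spurious mode traps the particle on its way back.

The mode thus acquires at least this mass, however light it was before. The dynamics then moves it to $ac$, where it is easier to reach. If $aS$ is large, it is still heavy enough to be a mode, and the process repeats. The contraction that makes the exact filter stable is what drives the growth of the error.

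**Cost of time-uniform accuracy.** Within the tuning range of Corollary 4.2, a guarantee $\sup_k\varepsilon_k\le\varepsilon$ requires
$$MT\ge(8\varepsilon)^{-S^2/C'},$$
whatever the value of $\Delta$. Already $\varepsilon=1/10$ needs a time exponential in $S^2$, although every exact posterior is a well-conditioned Gaussian in two dimensions.

**Order of the exponent.** Take zero data, $M=1$ and $\pi_k^0=q_k$. For fixed $k$ and $\Delta\to0$, Corollary 3.2 applies with every $\gamma<1/(1+S^2)$. For large $S$, Theorem 4.1 with $a=C/S$ excludes every $\gamma>C^2/S^2$. The worst exponent in the family (4.1) is therefore of order $S^{-2}$.

### 4.3. A single outlier in a finite ensemble

An inexact score is not needed to start the process. In *ensemble SSLS*, $\hat\pi_k$ is the empirical measure of $N$ particles. The forecast $\hat q_k$, for every $k\ge1$, is then a mixture of $N$ Gaussians. Each particle is propagated by (4.1) and updated by (2.1) with the exact score of $\hat q_k$. All noises are independent.

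**Theorem 4.3 (Amplification of one outlier).** *Take $a$ as in Corollary 4.2. There is $C'$, depending only on $\beta_1$, with the following property. Let $S\ge C'$, $T\ge3$, and*
$$N\ge(MT)^{C'},\qquad h\le(C'\log N)^{-3},\qquad T\ge C'\log(S\log N).$$
*There are $c_0\le C'\sqrt{\log N}$, a time $n\le C'\log\log N$ and a half-plane $E$ with $\pi_n(E)\le(MT)^{-10}$ for which the following holds. At time $0$, draw the $\xi$-coordinates of $N-1$ particles independently from $\mathcal N(0,v)$, and place the last particle at $\xi=c_0$. Then, with probability at least $0.9$ over the algorithm's randomness,*
$$\hat\pi_n(E)\ge\tfrac1{16}(MT)^{-C'/S^2}.$$
*This holds for zero data, and for a set of data of probability at least $1/3$.*

Appendix D contains the proof.

## 5. Related work

### 5.1. Langevin sampling with inexact scores

**Upper bounds.** Lee, Lu and Tan [8] obtain a total variation error of order $\Delta^{1/4}$, up to logarithms, from a $\chi^2$ warm start. Their use of the Cauchy–Schwarz inequality on a bad set already produces a square root of the kind that appears in Theorem 3.1. Our proof combines this idea with the Girsanov comparison of Chen et al. [2], applied to the stationary diffusion as in Koehler, Lee and Vuong [7].

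**Lower bounds.** A spurious mode in the tail is used in [8] to show that the stationary law can be wrong despite a small $L^2$ score error. Cao et al. [1] construct score errors that trap Langevin dynamics in high dimension. Closest to our mechanism, Xun, Gupta and Price [11] show that posterior Langevin dynamics started from the prior can visit regions where the prior score is uncontrolled. This amplifies score errors exponentially in the dimension. Song and Ermon [10] observed that Langevin dynamics fails to correct the weights of separated modes.

These results concern one sampling problem. In our examples the dimension is one or two, and the error grows because the algorithm learns, exactly, the score of its own forecast.

### 5.2. Stability of approximate filters

Time-uniform bounds based on filter stability are classical for particle methods [3]. Li, Zhao and Li [9] recently proved such a bound for a flow-based filter, given uniformly bounded local errors. Our examples show why filter stability alone does not give a small bound for SSLS: its local error is not uniformly small over the forecasts that it generates. Kelly, Majda and Tong [6] gave a rigorous example of divergence for an ensemble Kalman filter, with nonlinear dynamics and a different mechanism.

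## 6. Conclusions

The Hölder recursion of [4] reflects a real instability of SSLS. From a $\chi^2$ warm start its optimal exponent is $1/2$. From the forecast, the exponent can be of order $S^{-2}$ in a stable linear Gaussian model, and score accuracy cannot replace Langevin time.

The first perturbation in each example is chosen adversarially, and the lower bounds concern the largest error over time rather than its time average. We do not prove an upper bound matching Corollary 4.2. The constants in Section 4 depend on $\beta_1$, so schedules whose first inverse temperature decreases with $S$ are not covered. Neither are preconditioned updates. Both are natural candidates for removing the instability.

## Outline of Appendices

Appendices A and B prove the upper and lower bounds of Section 3. Appendix C analyzes one cycle in the model (4.1), and Appendix D deduces the results of Section 4. Appendix E contains two auxiliary lemmas.

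## Appendix A. Proof of the Upper Bound

*Proof of Theorem 3.1.* We omit the index $k$.

**Step (I). The score error under the posterior.** We claim that
$$\mathbb E_\pi|\nabla\log q-\hat s|^2\le4\kappa\Delta^2+C\kappa\varepsilon\log^{d/2+1}(e/\varepsilon). \tag{A.1}$$
Assumption 3 gives $|q-\hat q|\le2B\varepsilon$ and $|\nabla q-\nabla\hat q|\le2B\sqrt d\,\varepsilon$. It also bounds the integrand by $4B^2(1+|x|)^2$.

By Assumption 2 and Herbst's argument, $|x|$ has a Gaussian tail under $\pi$. Hence, for $R^2=C\log(e/\varepsilon)$, the region $|x|>R$ contributes at most $\varepsilon$. On the part of the ball $|x|\le R$ where $q\le4B\varepsilon$, we have $\pi\le4\kappa B\varepsilon$. This part contributes at most $C\kappa\varepsilon R^{d+2}$.

On the rest of the ball, $\pi\le\kappa q\le2\kappa\hat q$. Thus $|\nabla\log\hat q-\hat s|^2$ has $\pi$-integral at most $2\kappa\Delta^2$ there. In the same region,
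$$|\nabla\log q-\nabla\log\hat q|\le\frac{|\nabla q-\nabla\hat q|+|\nabla\log\hat q|\,|q-\hat q|}q\le\frac{CR\varepsilon}q.$$
The square of this quantity, multiplied by $\pi$, is at most $C\kappa R^2\varepsilon$. Integration over the ball proves (A.1).

**Step (II). Comparison from the stationary law.** Let $(Z_t)$ be the Langevin diffusion for $\pi$, with semigroup $P_t$. Let $D(x)\le1$ be the total variation distance between $\delta_xP_T$ and the output of (2.1) started at $x$. Put $t'=h\lfloor t/h\rfloor$ and $\hat b=\nabla\log g+\hat s$. Both drifts have linear growth, so Girsanov's theorem and Pinsker's inequality give
$$D(x)^2\le\frac18\,\mathbb E_x\int_0^T|\nabla\log\pi(Z_t)-\hat b(Z_{t'})|^2\,\mathrm dt.$$

When $Z_0\sim\pi$, reversibility and the spectral theorem yield
$$\mathbb E|Z_t-Z_{t'}|^2=2\sum_{i=1}^d\langle x_i,(I-P_{t-t'})x_i\rangle_\pi\le2h\sum_{i=1}^d\mathbb E_\pi|\nabla x_i|^2=2dh.$$
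Since $\nabla\log\pi-\hat b=\nabla\log q-\hat s$, we obtain
$$\mathbb E_\pi D^2\le\frac T2d\lambda^2h+\frac T4\,\mathbb E_\pi|\nabla\log q-\hat s|^2. \tag{A.2}$$

**Step (III). Change of initial law.** The conjugate exponent of $p$ is $1/\gamma\ge2$. For $|f|\le1$, Hölder's inequality therefore gives $\mathbb E_{\pi^0}|f|\le W(\mathbb E_\pi f^2)^\gamma$. Taking $f=D$ bounds $\|\hat\pi-\pi^0P_T\|_{\rm TV}$ through (A.1) and (A.2).

Next take $f=P_T\mathbf 1_A-\pi(A)$ for a measurable set $A$. The Poincaré inequality, which follows from Assumption 2, gives $\|\pi^0P_T-\pi\|_{\rm TV}\le We^{-2\gamma T/C_{\rm LSI}}$. Adding the two bounds proves the theorem. ∎

*Proof of Corollary 3.2.* Put $\bar\varepsilon_k=\max\{\varepsilon_k,\Delta^2\}$. Theorem 3.1 gives
$$\bar\varepsilon_k\le C\big(\bar\varepsilon_{k-1}\log^{d/2+2}(1/\Delta)\big)^\gamma.$$
Iterate from $\bar\varepsilon_0=\Delta^2$ and use $\sum_{j\ge1}\gamma^j\le1$. ∎

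## Appendix B. Proof of the Lower Bound

*Proof of Theorem 3.3.* Constants in this proof depend only on $p$ and $\gamma$.

**Step (I). Parameters and forecasts.** Let $p'=p/(p-1)$. Choose $\gamma_1\in(1/p',\gamma)$ and $\gamma_2\in(\gamma_1/\gamma,1)$. For $\eta>0$ put $\sigma=\eta/2$ and $\omega=\sigma\eta$. Fix $\eta$ so small that
$$\frac{(1+\eta)^2}{p'-\sigma^2}<\gamma_1,\qquad\max\Big\{\gamma_2+9\eta^2,\frac\gamma{1-\sigma^2}\Big\}<(1-3\omega)^2. \tag{B.1}$$
Define
$$c_k^2=\frac4{\gamma_1}\gamma^k\log\frac1\Delta,\qquad t_k=e^{-\gamma_1c_k^2/2}=\Delta^{2\gamma^k},\qquad m_k=e^{-\gamma_2c_k^2/2}.$$
By the hypotheses, we may assume that $c_n$ is as large as needed, that $T\le e^{\omega c_n^2}$, and that $hc_1^2\le1$. In particular, $m_k\le t_k\le1/4$ and $m_{k+1}\le t_k/32$.

Let $G_k=\mathcal N(c_k,\sigma^2)$ and $F_k=\mathcal N((1+\eta)c_k,\sigma^2)$, and set
$$q_k=(1-t_k)\varphi+t_kF_k,\qquad f_k=(1-m_k)q_k+m_kG_k.$$
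The observations are binary, with $\mathbb P(Y_k=1\,|\,x)=\varphi(x)/(2q_k(x))$, and the data are $y_k=1$. If the forecast is $q_k$, the posterior is then $\varphi\le2q_k$.

We use $\hat s_k=(\log f_k)'$ for all $k$. Step (III) constructs transitions for which the exact forecast is $q_k$, and $\hat q_k=f_k$ for $k\ge2$.

**Step (II). The mode $G_k$ traps the mass of $F_k$.** Omit the index $k$, and put $x_-=(1-3\omega)c$ and $x_+=(1-\omega)c$. The drift of (2.1) is
$$b(x)=-x+(\log f)'(x)-(\log q)'(x).$$
Both $f$ and $q$ are convolutions with $\mathcal N(0,\sigma^2)$, and both are at least $\varphi/2$. By Lemma E.1(a), their scores, and hence $b$, are bounded by $C(1+|x|)$.

On $[x_-,x_+]$ we have
$$F\le Ce^{-2c^2},\qquad\tfrac13e^{-c^2/2}\le\varphi\le e^{-(1-3\omega)^2c^2/2},\qquad mG\ge C^{-1}e^{-(\gamma_2+9\eta^2)c^2/2}.$$
By (B.1), the ratios $F/\varphi$ and $q/(mG)$ are exponentially small in $c^2$ on this interval. The scores of all components are $O(c)$ there. Consequently,
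$$b(x)\ge\frac{c-x}{\sigma^2}-1\ge2c-1\ge c\qquad\text{on }[x_-,x_+].$$

Let $\mathcal V(x)=e^{-c(x-x_+)}$. One step from $x$ multiplies the expectation of $\mathcal V$ by $e^{hc(c-b(x))}$, which is at most $1$ on $[x_-,x_+]$. For $z=c(x-x_+)>0$, the expected increase of $\mathcal V$ is at most
$$e^{-z}\big(e^{Ch(c^2+z)}-1\big)\le Chc^2,$$
because $hc^2\le1$ and $c$ is large. By optional stopping, a chain started in $[x_+,\infty)$ falls below $x_-$ within $K$ steps with probability at most $(1+CTc^2)e^{-2\omega c^2}\le1/4$.

Both $q$ and $f$ give mass at least $2t/3$ to $[x_+,\infty)$. Put $J_k=[x_-,\infty)$ and $j_k=\int_{J_k}\varphi$, so that $j_k\le e^{-(1-3\omega)^2c_k^2/2}\le t_k/4$. From either initial law,
$$\delta_k:=\hat\pi_k(J_k)-j_k\ge t_k/4. \tag{B.2}$$

**Step (III). The transitions.** For $k<n$, define recursively
$$\rho_k(\cdot|x')=q_{k+1}+\frac{m_{k+1}}{\delta_k}\big(\mathbf 1_{J_k}(x')-j_k\big)\big(G_{k+1}-q_{k+1}\big).$$
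By (B.2), $m_{k+1}/\delta_k\le1/8$. For $x'\in J_k$ this is a mixture of densities. For $x'\notin J_k$ it is nonnegative, since (B.1) gives
$$j_k\sup\frac{G_{k+1}}\varphi=\frac{j_k}\sigma\exp\Big(\frac{\gamma c_k^2}{2(1-\sigma^2)}\Big)\le\frac12.$$
Thus $\rho_k$ is a transition density, and it is bounded by $C$ together with its derivative. It maps $\varphi$ to $q_{k+1}$ and $\hat\pi_k$ to $f_{k+1}$. The scores are therefore exact for $k\ge2$, and (B.2) proves (ii). After time $n$ we may use the transition $\rho_k=\varphi$ and constant likelihoods.

The kernel $\rho_k$ contracts total variation by the factor $1/8$. Bayes' rule maps a law at distance $r$ from $q_{k+1}$ to one at distance at most $2\kappa r=4r$ from $\varphi$. This proves the assertion about the exact recursion.

**Step (IV). The remaining assumptions.** Completing the square gives
$$\|\mathcal N(z,\sigma^2)/\varphi\|_{L^p(\varphi)}=C\exp\Big(\frac{z^2}{2(p'-\sigma^2)}\Big).$$
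By (B.1) and $m_k\le t_k$, both $q_k/\varphi$ and $f_k/\varphi$ have $L^p(\varphi)$ norm at most $2$. Finally, Lemma E.1(b) bounds the squared error of $\hat s_1$ by $Cm_1c_1^2$. This is at most $\Delta^2$, because $m_1=\Delta^{2\gamma\gamma_2/\gamma_1}$ and $\gamma\gamma_2>\gamma_1$. ∎

## Appendix C. One Cycle in the Linear Gaussian Model

In (4.1), the forecast depends only on the $\xi$-marginal $\mu$ of the preceding posterior. It equals $\mathcal N(0,S^2)\otimes\nu$, where $\nu$ is the law of $a\xi'+V'$ with $\xi'\sim\mu$. We follow $\mu$ through a class of laws with two clusters.

For $c>0$, let $I_0(c)=(-\infty,c/2)$ and $I_1(c)=[c/2,\infty)$. Given $\theta>0$, write $\mu\in\mathcal M(c)$ if
$$\mu(I_i(c))\ge e^{-a^2c^2/200},\qquad\int_{I_i(c)}e^{\theta(\xi-ic)^2}\,\mu(\mathrm d\xi)\le e^c\,\mu(I_i(c)),\qquad i=0,1.$$
The law $\mu$ need not have a density.

### C.1. The forecast score

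**Lemma C.1.** *Fix $\theta\in(0,1]$ and $\delta\in(0,1/100]$. Let $a$ be small and $c$ large, depending only on $\theta$ and $\delta$. Let $\mu\in\mathcal M(c/a)$, and write $(\log\nu)'(\xi)=w(\xi)-\xi$. Then:*

*(a) $w$ is nondecreasing, $|w|\le2c+\delta|\xi|$, and $|w^{(j)}|\le C(c+|\xi|)^{j+1}$ for $j=1,2$, with $C$ absolute.*

*(b) $|w(\xi)-ic|\le\delta(|\xi-ic|+\sqrt c)$, for $i=0$ and $\xi\le c/3$, and for $i=1$ and $\xi\ge2c/3$.*

*(c) $w'+(\xi-w)^2\ge c^2/16$ on $[c/3,2c/3]$.*

*(d) $\int e^{\xi^2/8}\,\nu(\mathrm d\xi)\le e^{c^2}$ and $\nu([-2c,3c])\ge1-e^{-c^2/4}$.*

*Proof.* Let $J$ be the index with $\xi'\in I_J(c/a)$. Write $\zeta=a\xi'=Jc+R$ and $\xi=\zeta+V'$. Differentiating the convolution shows that $w$, $w'$ and $w''$ are the conditional mean, variance and third central moment of $\zeta$ given $\xi$.

By assumption, $\mathbb E[e^{\theta R^2/a^2}|J]\le e^{c/a}$. For $a\le\theta$, Jensen's inequality gives $\mathbb E[e^{R^2}|J]\le e^c$ and $\mathbb E[R^2|J]\le c$. Part (d) follows from the first bound, the inequality $\xi^2\le3(c^2+R^2+V'^2)$, and the tail bounds for $|R|>c$ and $|V'|>c$.

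Let $\nu_i$ be the density of $\xi$ given $J=i$, and put $t=|\xi-ic|$. Jensen's inequality also gives
$$\sqrt{2\pi}\,\nu_i(\xi)\ge e^{-(t+\sqrt c)^2/2}. \tag{C.1}$$
Hence $\mathbb E[e^{\theta R^2/a^2}|\xi,J=i]\le e^{2c/a+t^2}$. If $Y\ge0$ and $\mathbb Ee^Y\le e^m$ with $m\ge1$, concavity of $\log^2(e+\cdot)$ gives $\mathbb EY^2\le4m^2$. For $a\le\theta\delta^2/16$ we deduce
$$\mathbb E[R^4|\xi,J=i]^{1/4}\le\tfrac\delta2\big(|\xi-ic|+\sqrt c\big). \tag{C.2}$$
Thus $\mathbb E[\zeta^4|\xi]^{1/4}\le2c+\delta|\xi|$, which proves (a).

On $[c/3,2c/3]$ we have $|\xi-Jc|\ge c/3$. By (C.2), $\mathbb E[(\xi-\zeta)^2|\xi]^{1/2}\ge c/3-\delta c\ge c/4$. This proves (c).

For (b), by symmetry let $\xi\le c/3$. By (C.2),
$$|w(\xi)|\le\tfrac\delta2(|\xi|+\sqrt c)+2c\,\mathbb P(J=1|\xi).$$
This suffices when $|\xi|\ge4c/\delta$. Otherwise, use $|\xi-c|\ge|\xi|+c/3$ and split according to whether $|R|\le c/12$ to get
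$$\sqrt{2\pi}\,\nu_1(\xi)\le e^{-(|\xi|+c/4)^2/2}+e^{c/a-\theta c^2/(144a^2)}.$$
Divide by (C.1), with $\sqrt c\le c/12$. For small $a$,
$$\mathbb P(J=1|\xi)\le e^{c^2/200}\,\frac{\nu_1(\xi)}{\nu_0(\xi)}\le e^{c^2/200}\big(e^{-c^2/36}+e^{-c^2}\big).$$
For large $c$ this is at most $\delta/(4\sqrt c)$, which proves (b). ∎

### C.2. The Langevin update

**Proposition C.2.** *There are $\theta\in(0,1/64]$ and $C$, depending only on $\beta_1$, with the following property. Suppose*
$$a\le\frac1C,\quad S\ge\frac Ca,\quad c\ge\frac C{a^2},\quad h\le c^{-6},\quad T\ge C\log(Sc),\quad MT\le e^{c^2/C},\quad|y|\le S\sqrt c.$$
*Let $\mu\in\mathcal M(c/a)$. Run (2.1) with observation $y$ and the score of $\mathcal N(0,S^2)\otimes\nu$, starting from this law or from $\mathcal N(0,S^2)\otimes\mathcal N(0,v)$. Then the $\xi$-marginal $\mu'$ of the output satisfies, with $I_i=I_i(c)$,*
$$\mu'(I_1)\ge\bar\Phi\Big(\frac{Cc+y}S\Big)-e^{-c^2/C}, \tag{C.3}$$
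$$\mu'(I_i)\ge2e^{-a^2c^2/400},\qquad\int_{I_i}e^{\theta(\xi-ic)^2}\,\mathrm d\mu'\le e^{c/2}\mu'(I_i),\qquad i=0,1. \tag{C.4}$$
*In particular, $\mu'\in\mathcal M(c)$.*

*Proof.* Put $\alpha=\beta_1/8$, $\theta_0=\alpha/8$, $\delta=\min\{\alpha/4,1/100\}$ and $\mathcal V(x)=e^{\theta_0|x|^2}$. The constants in the estimates below depend only on $\beta_1$, because they use only the conclusions of Lemma C.1. We fix $\theta$ in Step (III), and we choose the constant in the statement last. The bounds in Lemma C.1(d) also hold for $\mathcal N(0,v)$, so both initial laws are treated together.

Translate $x$ by $-(y,y)$. This leaves $\xi$ unchanged and gives $u_0\sim\mathcal N(-y,S^2)$. In stage $m$ the drift is $-\nabla U$, where
$$U(x)=\frac{ru^2}2+\frac{yu}{S^2}-\log\nu(\xi),\qquad r=\beta_m+S^{-2}\in[\beta_1,2].$$
Define
$$L=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad D=\operatorname{diag}(r,1),\qquad H=L^\top DL,\qquad x^{(i)}=(0,ic).$$
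The matrix $H$ has determinant $r$ and trace $r+2$, so its eigenvalues lie in $[2\alpha,4]$. Moreover,
$$\nabla U(x)=H(x-x^{(i)})+L^\top\big(y/S^2,\ ic-w(\xi)\big)^\top.$$

Let $\Sigma_0=\{\xi\le c/3\}$ and $\Sigma_1=\{\xi\ge2c/3\}$. We have $\|L\|\le2$ and $|y|/S^2\le\delta\sqrt c$. By Lemma C.1(b), the last term in $\nabla U$ has norm at most $\alpha(|x-x^{(i)}|+\sqrt c)$ on $\Sigma_i$. For $i=0$, Lemma C.1(a) bounds it by $\alpha|x|+5c$ everywhere. In every stage, the map $\Psi(x)=x-h\nabla U(x)$ therefore satisfies
$$|\Psi(x)|\le(1-\alpha h)|x|+5hc\qquad\text{on }\mathbb R^2, \tag{C.5}$$
$$|\Psi(x)-x^{(i)}|\le(1-\alpha h)|x-x^{(i)}|+\alpha h\sqrt c\qquad\text{on }\Sigma_i. \tag{C.6}$$

**Step (I). Confinement.** Since $|X_0|^2\le3u_0^2+2\xi_0^2$, Lemma C.1(d) gives $\mathbb E\exp(|X_0|^2/(16S^2c^2))\le6$. Apply Lemma E.2(a) using (C.5). As $T\ge C\log(Sc)$, there is $C_1\ge1$ with
$$\mathbb E\,\mathcal V(X_\ell)\le e^{C_1c^2}\qquad\text{whenever }\ell h\ge T/4. \tag{C.7}$$
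By Markov's inequality and Lemma E.2(b), there is $C_2$ such that $|X_\ell|\le C_2c$ for all $\ell h\in[T/4,T/2]$, except with probability $e^{-c^2}$.

**Step (II). Entry into a well.** Let $B_i$ be the closed ball of radius $c/20$ about $x^{(i)}$, and let $\Omega=\{|x|\le C_2c\}\setminus(B_0\cup B_1)$. Put $F=e^{U/2}$, with $U$ the potential of the first stage. Then
$$\operatorname{tr}\nabla^2F-\nabla U\cdot\nabla F=\tfrac14\big(2\operatorname{tr}\nabla^2U-|\nabla U|^2\big)F\le\tfrac14\big(8-4w'-|\nabla U|^2\big)F.$$
On $\Omega\cap\Sigma_i$ we have $|\nabla U|\ge\alpha(c/20-\sqrt c)$. Between $\Sigma_0$ and $\Sigma_1$ we have $|\nabla U|\ge|\partial_{x_2}U|=|\xi-w|$, and Lemma C.1(c) applies. The right side is thus at most $-2\alpha_1c^2F$ on $\Omega$, for some $\alpha_1=\alpha_1(\beta_1)>0$.

Let $x\in\Omega$, and let $\eta=-h\nabla U(x)+\sqrt{2h}\,\Gamma$ be the next increment. Lemma C.1(a) gives $|\nabla U(x)|\le Cc$ and $\|\nabla^2F(x)\|\le Cc^2F(x)$. It also gives
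$$\|\nabla^3F(x+t\eta)\|\le C(c+|\eta|)^3e^{Cc|\eta|+C|\eta|^2}F(x),\qquad0\le t\le1.$$
Taylor's formula and $h\le c^{-6}$ now yield
$$\mathbb EF(x+\eta)\le\big(1-2\alpha_1c^2h+Cc^4h^2+Cc^3h^{3/2}\big)F(x)\le(1-\alpha_1c^2h)F(x).$$

The oscillation of $U$ on $\Omega$ is at most $Cc^2$. Iterating the last inequality, the probability of staying in $\Omega$ throughout $[T/4,T/2]$ is at most $e^{Cc^2-\alpha_1c^2T/5}\le e^{-c^2}$.

Let $\ell_*$ be the first index with $\ell_*h\ge T/4$ and $X_{\ell_*}\in B_0\cup B_1$. Put $A_i=\{\ell_*h\le T/2,\ X_{\ell_*}\in B_i\}$. We have shown that $\mathbb P(A_0\cup A_1)\ge1-2e^{-c^2}$.

**Step (III). Retention and concentration.** The ball of radius $c/5$ about $x^{(i)}$ lies in $\Sigma_i$. Let $E_i\subset A_i$ be the event that the chain stays in this ball from $\ell_*$ to the end of the last stage.

On $A_i$, apply Lemma E.2 to $X_{\ell_*+\ell}-x^{(i)}$, using (C.6) and $b=\sqrt c$. To do so, replace the deterministic step by multiplication by $1-\alpha h$ after the first exit from the ball. This changes nothing on $E_i$. The constant $\Lambda$ of that lemma is at most $e^{c/4}$. Part (b) bounds the conditional exit probability by
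$$\big(e^{\theta_0c^2/400}+MTe^{c/4}\big)e^{-\theta_0c^2/25}\le e^{-\theta_0c^2/30}.$$
Hence $\mathbb P(A_i)\le2\mathbb P(E_i)$, and the event $E_*=(E_0\cup E_1)^c$ has probability at most $e^{-\theta_0c^2/40}$.

A time of at least $T/2$ remains after $\ell_*$. By part (a), the final iterate $X$ satisfies
$$\mathbb E[\mathcal V(X-x^{(i)});E_i]\le2e^{c/4}\,\mathbb P(A_i)\le4e^{c/4}\mu'(I_i).$$

Now set $\vartheta=\theta_0/(160C_1)$ and $\theta=\vartheta\theta_0/2$. For $\xi\in I_i$, the quantity $(\xi-ic)^2$ is at most both $2|x-x^{(i)}|^2$ and $2|x|^2$. Hölder's inequality and (C.7) give
$$\mathbb E[\mathcal V(X)^\vartheta;E_*]\le e^{\vartheta C_1c^2}\,\mathbb P(E_*)^{1/2}\le e^{-\theta_0c^2/160}.$$
The event $E_{1-i}$ contributes nothing to $I_i$. Therefore
$$\int_{I_i}e^{\theta(\xi-ic)^2}\,\mathrm d\mu'\le4e^{c/4}\mu'(I_i)+e^{-\theta_0c^2/160}. \tag{C.8}$$

**Step (IV). Capture.** It remains to bound the masses of the wells from below. In the first stage put $\bar u=u+y/(rS^2)$ and $z=(\bar u,\xi)^\top$. With $e_2=(0,1)^\top$,
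$$z_{\ell+1}=Qz_\ell+(I-Q)e_2\,w(\xi_\ell)+\sqrt{2h}\,L\Gamma_\ell,\qquad Q=I-hLL^\top D=\begin{pmatrix}1-hr&h\\hr&1-2h\end{pmatrix}.$$
Let $f_\ell=(Q^\ell)_{21}$ and $\omega_\ell=(Q^\ell)_{22}$. The entries of $Q$ are nonnegative, so
$$f_\ell\ge\ell hr(1-2h)^{\ell-1}\ge\beta_1\ell h\,e^{-4\ell h}.$$
We have $Q=L(I-hH)L^{-1}$, and $D^{1/2}QD^{-1/2}$ is symmetric. Thus $\omega_\ell$ is a fixed convex combination of the $\ell$-th powers of two numbers in $[0,1-2\alpha h]$. It decreases from $\omega_0=1$ and is at most $e^{-2\alpha\ell h}$.

Solving the recursion gives
$$\xi_\ell=f_\ell\bar u_0+\Big[\omega_\ell\xi_0+\sum_{j<\ell}(\omega_{\ell-1-j}-\omega_{\ell-j})\,w(\xi_j)\Big]+N_\ell. \tag{C.9}$$
The bracket is a convex combination. The term $N_\ell$ is the $\xi$-coordinate of the linear chain with matrix $I-hH$ started at zero. By Lemma E.2(b) with $b=0$, we have $\max_{\ell\le K}|N_\ell|\le c/20$ except with probability $e^{-\theta_0c^2/1000}$.

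Put $t_*=2+\log(20)/(2\alpha)$ and $C_3=4e^{4t_*}/\beta_1$. Suppose that
$$\max_{\ell\le K}|N_\ell|\le c/20,\qquad\xi_0\in[-2c,3c],\qquad\bar u_0\ge C_3c.$$
By Lemma C.1(a,b), $w\ge-c/20$ on $[-3c,\infty)$ and $w\ge0.95c$ on $[2c/3,\infty)$. Induction in (C.9) first gives $\xi_\ell\ge f_\ell\bar u_0-3c$ for all $\ell\le K$. In particular, $\xi_\ell\ge c$ when $1\le\ell h\le t_*$.

When $\ell h>t_*$, the terms $\xi_0$ and $w(\xi_j)$ with $jh<1$ have total weight $\omega_{\ell-\lceil1/h\rceil}\le1/20$. Each of them is at least $-2c$. A second induction gives
$$\xi_\ell\ge0.95^2c-0.1c-0.05c>2c/3$$
for the rest of the first stage. This excludes the event $A_0$.

The reflection $(\bar u,\xi)\mapsto(-\bar u,c-\xi)$ preserves the form of (C.9) and the bounds on $w$. Hence the same argument excludes $A_1$ when $\bar u_0\le-C_3c$. Since $|\bar u_0-u_0|\le c$, we conclude with $C_4=C_3+1$ that
$$\mu'(I_1)\ge\bar\Phi\Big(\frac{C_4c+y}S\Big)-e^{-\theta_0c^2/2000},\qquad\mu'(I_0)\ge\bar\Phi\Big(\frac{C_4c-y}S\Big)-e^{-\theta_0c^2/2000}.$$
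This proves (C.3).

Finally, if $S\ge60C_4/a$ and $c\ge3200/a^2$, then $(C_4c/S+\sqrt c)^2\le a^2c^2/800$. For small $a$ it follows that
$$\mu'(I_i)\ge\tfrac14e^{-a^2c^2/800}-e^{-\theta_0c^2/2000}\ge2e^{-a^2c^2/400}\ge e^{-\theta_0c^2/160}.$$
Together with (C.8), this proves (C.4). ∎

## Appendix D. Proofs in Section 4

*Proof of Theorem 4.1.* Put $m=2e^{-c_1^2/200}=2e^{-a^2c_0^2/200}$ and
$$\mu_0=(1-m)\,\mathcal N(0,v)+m\,\mathcal N(c_0,v).$$
The half-lines $I_0(c_0)$ and $I_1(c_0)$ have masses at least $1/4$ and $m/2$. In the integrals defining $\mathcal M(c_0)$, each component contributes at most twice its weight on its own half-line. It contributes at most $Ce^{-c_0^2/16}\le m$ on the other one. Thus $\mu_0\in\mathcal M(c_0)$.

Let $\hat s_1$ be the score of the forecast of $\mu_0$, namely
$$\mathcal N(0,S^2)\otimes\big[(1-m)\,\mathcal N(0,v)+m\,\mathcal N(c_1,v)\big].$$
By Lemma E.1(b), its squared error under $q_1$ is at most $4mc_1^2\le e^{-c_1^2/400}=\Delta^2$.

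Apply Proposition C.2 successively with $c=c_1,\dots,c_n$, the first update starting from $q_1$. The $\xi$-marginal of $\hat\pi_k$ then satisfies (C.3) and (C.4) with $c=c_k$. On the other hand,
$$\pi_k(\xi\ge c_k/2)\le e^{-c_k^2/10},\qquad e^{-a^2c_k^2/400}=\Delta^{2a^{2k}}.$$
Comparing the two probabilities of $\{\xi\ge c_k/2\}$ gives both lower bounds. ∎

*Proof of Corollary 4.2.* Let $c_*^2=C_5\log(MT)$, where $C_5\ge100$ is large in terms of $\beta_1$. Let $n\ge1$ be minimal with $(a^{1-n}c_*)^2\ge800\log(1/\Delta)$, and put $c_k=a^{k-n}c_*$. Then $n=O(\log\log(1/\Delta))$ and $c_1^2=O(\log(MT/\Delta))$. For large $C'$, Theorem 4.1 applies with the tolerance $e^{-c_1^2/800}\le\Delta$.

Consider the set of data
$$\mathcal Y=\{y_n\le0,\ |y_k|\le S\sqrt{c_k}\text{ for all }k\le n\}.$$
It contains the zero sequence. Since $Y_k\sim\mathcal N(0,1+S^2)$, its probability is at least $\frac12-2\sum_ke^{-c_k/4}\ge\frac13$. For $S^2\ge2C^3$ and data in $\mathcal Y$,
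$$\varepsilon_n\ge\tfrac14e^{-C^2c_*^2/S^2}-2e^{-c_*^2/C}\ge\tfrac18e^{-C^2c_*^2/S^2}\ge\tfrac18(MT)^{-C'/S^2}. \tag{D.1}$$
∎

*Proof of Theorem 4.3.* Keep $c_*$ as above. Let $n\ge1$ be minimal such that $c_k=a^{k-n}c_*$ satisfies $N\le e^{c_1^2/200}$. Minimality and $N\ge(MT)^{C'}$ give $N\ge e^{a^2c_1^2/200}$. Hence $c_0=O(\sqrt{\log N})$ and $n=O(\log\log N)$. The parameter conditions of Proposition C.2 hold for $c_1,\dots,c_n$ and data in the corresponding set $\mathcal Y$.

Let $\mu_k$ be the empirical law of the $\xi$-coordinates. Except with probability $Ne^{-c_0^2/10}+2e^{-c_0}$, the $N-1$ Gaussian particles lie in $I_0(c_0)$, and their average of $e^{\theta\xi^2}$ is at most $e^{c_0}$. The outlier has mass $1/N\ge e^{-a^2c_0^2/200}$. On this event $\mu_0\in\mathcal M(c_0)$.

Now condition on an ensemble with $\mu_{k-1}\in\mathcal M(c_{k-1})$. The new particles are independent, and the average of their $\xi$-laws is the law $\mu'$ of Proposition C.2. By (C.4), $N\mu'(I_i)\ge2\sqrt N$. Chebyshev's and Markov's inequalities show that, except with probability $4/\sqrt N+4e^{-c_k/2}$,
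$$\mu_k(I_i)\ge\tfrac12\mu'(I_i),\qquad\int_{I_i}e^{\theta(\xi-ic_k)^2}\,\mathrm d\mu_k\le\tfrac12e^{c_k}\mu'(I_i),\qquad i=0,1.$$
These bounds imply $\mu_k\in\mathcal M(c_k)$.

For large $C_5$ and $C'$, the failure probabilities sum to less than $0.1$. Take $E=\{\xi\ge c_*/2\}$, so that $\pi_n(E)\le e^{-c_*^2/10}\le(MT)^{-10}$. The bound $\mu_n(I_1)\ge\frac12\mu'(I_1)$, together with (C.3) and the computation (D.1), proves the theorem. ∎

## Appendix E. Auxiliary Lemmas

Part (a) of the first lemma is known from empirical Bayes theory; see [5].

**Lemma E.1.** *(a) If $f$ is the convolution of a law on $\mathbb R$ with $\mathcal N(0,\sigma^2)$, then*
$$\Big(\frac{f'}f\Big)^2\le\frac2{\sigma^2}\log\frac1{\sqrt{2\pi}\,\sigma f}.$$

*(b) If $q$ and $G$ are positive smooth densities and $f=(1-m)q+mG$ with $0\le m\le1/2$, then*
$$\mathbb E_q|\nabla\log f-\nabla\log q|^2\le2m\,\mathbb E_G|\nabla\log G-\nabla\log q|^2.$$

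*Proof.* For (a), write $x=Z+\sigma\Gamma$. Then $f'/f=-\mathbb E[\Gamma|x]/\sigma$ and $\mathbb E[e^{\Gamma^2/2}|x]=1/(\sqrt{2\pi}\,\sigma f(x))$. Apply Jensen's inequality.

For (b), put $r=mG/f\le1$. Then $\nabla\log f-\nabla\log q=r(\nabla\log G-\nabla\log q)$ and $qr^2\le2mG$. ∎

**Lemma E.2.** *Let $\alpha,h\in(0,1]$ and $b\ge0$. Let $X_{\ell+1}=F_\ell+\sqrt{2h}\,\Gamma_\ell$ in $\mathbb R^2$, where $F_\ell$ is determined by the past and $|F_\ell|\le(1-\alpha h)|X_\ell|+\alpha hb$. Put $\theta_0=\alpha/8$, $\mathcal V(x)=e^{\theta_0|x|^2}$ and $\Lambda=e^{2+4\theta_0b^2}$. Then:*

*(a) $\mathbb E[\mathcal V(X_\ell)|X_0]\le\Lambda\exp\big(\theta_0e^{-\alpha\ell h/2}|X_0|^2\big)$.*

*(b) $\mathbb P\big(\max_{\ell h\le t}|X_\ell|\ge R\,\big|\,X_0\big)\le(\mathcal V(X_0)+t\Lambda)\,e^{-\theta_0R^2}$ for $t,R\ge0$.*

*Proof.* Put $\varrho=4\theta_0h=\alpha h/2\le1/2$. By convexity, $|F_\ell|^2\le(1-2\varrho)|X_\ell|^2+2\varrho b^2$. A Gaussian integral then gives
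$$\mathbb E[\mathcal V(X_{\ell+1})\,|\,\text{past}]=\frac1{1-\varrho}\exp\Big(\frac{\theta_0|F_\ell|^2}{1-\varrho}\Big)\le\mathcal V(X_\ell)^{1-\varrho}\Lambda^\varrho.$$
Iterating with Jensen's inequality proves (a). The right side is also at most $\mathcal V(X_\ell)+h\Lambda$, so optional stopping proves (b). ∎
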